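# Gibbs' inequality for nearest neighbor estimates of the Kullback–Leibler divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kullback–Leibler divergence is nonnegative, and its $l$-th nearest neighbor estimates are asymptotically unbiased for every fixed $l$. We ask whether their means are asymptotically nonnegative uniformly in the law of the second sample. In every dimension $d$ the answer is yes for $l=1$ and no for each $l\ge2$. The least possible mean tends to $-c_{d,l}$, where $c_{d,l}$ does not depend on the law of the first sample. More precisely, the means $\Gamma$-converge to the divergence minus $c_{d,l}$. One has $0=c_{d,1}<c_{d,2}\le c_{d,3}\le\dots<1$ and $1-c_{1,l}\sim\sqrt{\log l/l}$. Averaging over ranks with nonincreasing weights restores the inequality. Resampling from a finite pool of genuine observations can make the limiting mean negative exactly when $l\ge4$.

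**AMS Subject Classification** 62G20, 62B10, 60D05, 49J45

## 1. Introduction

Many uses of the Kullback–Leibler divergence in statistics and machine learning rest on Gibbs' inequality. If $\mathbb P$ and $\mathbb Q$ have densities $p$ and $q$ in $\mathbb R^d$, then
$$D(\mathbb P\|\mathbb Q)=\int p\log\frac pq\,dx\ \ge0,\tag{1.1}$$
with equality only for $\mathbb Q=\mathbb P$. Thus no model scores better than the true law. A model that can only be simulated has to be scored by an estimate of (1.1), as is done in approximate Bayesian computation [10].

Let $X_1,\dots,X_n$ have density $p$, let $Y_1,\dots,Y_m$ have law $\mathbb Q$, and let all these vectors be independent. Write $R_{n,k}(i)$ for the distance from $X_i$ to its $k$-th nearest neighbor among the other $X_j$. Write $V_{m,l}(i)$ for the $l$-th smallest of the distances $\|X_i-Y_j\|$. With $\psi$ the digamma function, put
$$\widehat D_{n,m}(k,l)=\psi(k)-\psi(l)+\frac1n\sum_{i=1}^n\log\frac{mV_{m,l}^d(i)}{(n-1)R_{n,k}^d(i)}.\tag{1.2}$$
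Such estimates appear in [13, 16]. Bulinski and Dimitrov [5] proved, under integral conditions on $p$ and $q$, that $\mathsf E\widehat D_{n,m}(k,l)\to D(\mathbb P\|\mathbb Q)$. Neither their conditions nor their conclusion depend on the ranks. In Remark 2 of [5] the ranks may also vary with $i$. To cover this, for a probability vector $w=(w_1,\dots,w_r)$ we set
$$\widehat D_{n,m}(k,w)=\sum_{l=1}^r w_l\widehat D_{n,m}(k,l).$$
This has the same mean as the statistic that uses rank $l$ for a fraction $w_l$ of the indices $i$.

Our question is whether (1.1) survives estimation: **does $\inf_{\mathbb Q}\mathsf E_{\mathbb Q}\widehat D_{n,m}$ tend to zero?** If it does not, a simulator can outscore the true law by a fixed margin at all large sample sizes. It turns out that the answer depends on the ranks.

The question seems not to have been considered. Later work on (1.2) gives rates [18] and, for weighted versions, efficiency [2]. These results concern smoothness classes, which exclude the laws that matter here. Without such restrictions the divergence cannot be estimated uniformly [11, 14], because a large divergence may be invisible in the samples. That obstruction says nothing about the sign of the mean and does not distinguish between ranks.

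The closest work lies in other areas. The theory of random quantizers [6, 15, 17] optimizes the law of an independent sample for a power of the first neighbor distance. Deterministic quantizers with logarithmic loss are studied in [9]. Describing an optimal location problem by a $\Gamma$-limit with a cell constant follows [4]. A finite-sample form of our requirement is called fairness in forecast verification [8]. We also use two familiar ideas: Jensen's inequality for Poisson processes with random intensity (cf. [3]), and the decay of the Fourier transform of a ball, as in discrepancy theory [1].

Section 2 states the results. Theorems 1–4 are proved in Sections 3–6, and three lemmas are proved in the Appendix.

## 2. Main results

Let $|A|$ be the Lebesgue measure of $A$, let $V_d$ be the volume of the unit ball, and put $\log^\pm t=\max(\pm\log t,0)$. We write $B_v(x)$ for the closed ball with center $x$ and **volume** $v$. For a locally finite measure $\nu$ and $u>0$, put $v_\nu(x,u)=\inf\{v>0:\nu(B_v(x))\ge u\}$. Then, for $v>0$,
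$$v_\nu(x,u)\le v\iff\nu(B_v(x))\ge u.\tag{2.1}$$
Set
$$f_l(u)=\frac{u^{l-1}e^{-u}}{(l-1)!},\qquad\Phi_l(u)=\int_u^\infty f_l(t)\,dt,\qquad f=\sum_l w_lf_l,\qquad\Phi=\sum_l w_l\Phi_l,$$
and let $\eta$ be a random variable with density $f$.

Let $\mathcal M_d$ consist of the measures $\mu$ on $\mathbb R^d$ which, for some $L>0$, are $L\mathbb Z^d$-periodic and satisfy $\mu([0,L)^d)=L^d$. Angular brackets denote the average in $x$ over a period. Define the *gain* of $\mu$ and the *defect* of $w$ by
$$G(\mu)=\mathsf E\Big\langle\log\frac{\eta}{v_\mu(x,\eta)}\Big\rangle,\qquad c_d(w)=\sup_{\mu\in\mathcal M_d}G(\mu).\tag{2.2}$$
When $w_l=1$ we write $G_l$ and $c_{d,l}$. Lebesgue measure has gain zero, and Lemma 2 below gives $G\le1$. Hence $0\le c_d(w)\le1$.

Let $H=-\int p\log p\,dx$, and let
$$\widehat H_n(k)=\frac1n\sum_{i=1}^n\log\big((n-1)V_dR_{n,k}^d(i)\big)-\psi(k)$$
be the Kozachenko–Leonenko estimate of $H$. Our standing condition involves only $p$.

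$(A;k)$ The integrals $\int p|\log p|\,dx$ and $\int p\log(1+\|x\|)\,dx$ are finite, and $\mathsf E\widehat H_n(k)\to H$.

By Remark 4 and Corollary 6 of [5], this holds for every $k$ when the functionals $K_{p,p}(1,N)$, $Q_{p,p}(\varepsilon,R)$, $T_{p,p}(\varepsilon,R)$ of that paper are finite. In particular it holds for nondegenerate Gaussian densities. For $k=1$ the last requirement follows from the first two [7, Theorem 2].

For a measure $\mathbb Q$ of total mass at most one, we define $D(\mathbb P\|\mathbb Q)$ by (1.1), with $q$ the density of the absolutely continuous part of $\mathbb Q$. It is still nonnegative and vanishes only for $\mathbb Q=\mathbb P$. No relation between $n$ and $m$ is assumed below.

**Theorem 1.** *Let $(A;k)$ hold and let $w$ be fixed.*

*1) If probability measures $\mathbb Q_m$ converge vaguely to $\mathbb Q$, then*
$$\liminf_{n,m\to\infty}\mathsf E_{\mathbb Q_m}\widehat D_{n,m}(k,w)\ge D(\mathbb P\|\mathbb Q)-c_d(w).$$
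*If they converge in total variation, $c_d(w)$ can be replaced by $0$.*

*2) Every probability measure $\mathbb Q$ is the weak limit of probability measures $\mathbb Q_m$, each with a bounded positive density, such that*
$$\lim_{n,m\to\infty}\mathsf E_{\mathbb Q_m}\widehat D_{n,m}(k,w)=D(\mathbb P\|\mathbb Q)-c_d(w).$$

**Corollary 1.** *Under $(A;k)$,*
$$\lim_{n,m\to\infty}\ \inf_{\mathbb Q}\ \mathsf E_{\mathbb Q}\widehat D_{n,m}(k,w)=-c_d(w),$$
*whether the infimum is over all probability measures or only over those with densities. Every sequence $\mathbb Q_m$ attaining this limit converges weakly to $\mathbb P$. If $c_d(w)>0$, such a sequence satisfies $\liminf\|\mathbb Q_m-\mathbb P\|_{TV}>0$.*

So the question is whether the defect vanishes.

**Theorem 2.** *Let $d\ge1$.*

*1) If $w_1\ge w_2\ge\dots\ge w_r$, then $c_d(w)=0$.*

*2) If $w_1=0$, or if $w_2>d\,w_1$, then $c_d(w)>0$.*

*In particular, $c_{d,l}=0$ if and only if $l=1$.*

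**Remark 1.** Higher ranks are thus harmless when $1,\dots,r$ are used equally often, but the first neighbor can never be left out. For $r=2$, the defect vanishes in all dimensions if and only if $w_1\ge w_2$.

Arbitrarily small relative perturbations of $p$ already give a negative mean. As in [5], let $m_p(x,R)$ be the infimum of the averages of $p$ over balls with center $x$ and radius at most $R$, and let $T_{p,p}(\varepsilon_0,R)=\int m_p^{-\varepsilon_0}(x,R)p(x)\,dx$.

**Corollary 2.** *Let $p$ be bounded and satisfy $(A;k)$, with $T_{p,p}(\varepsilon_0,R)<\infty$ for some $\varepsilon_0,R>0$. For example, $p$ may be Gaussian. Let $w$ be as in part 2) of Theorem 2. Then there is $\xi>0$ such that, for all small $\varepsilon>0$, the laws $\mathbb Q_m$ with densities*
$$q_m(x)\propto p(x)\big(1+\varepsilon\cos(\xi m^{1/d}x_1)\big)$$
*satisfy $\limsup_{n,m\to\infty}\mathsf E_{\mathbb Q_m}\widehat D_{n,m}(k,w)<0$.*

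Next we estimate the size of the defect. Put $F_l=1-\Phi_l$ and
$$\Delta_j=(j+1)\log(j+1)-2j\log j+(j-1)\log(j-1),\qquad j\ge1,$$
where $0\log0=0$.

**Theorem 3.** *Let $l\ge2$, and let $a_l$ maximize $F_l(a)/a$ over $a>0$. For every $d$,*
$$c_{d,l-1}\le c_{d,l}\le F_l(a_l)-\int_0^{a_l}F_l(v)\frac{dv}v<1.\tag{2.3}$$
*For every $a>0$,*
$$c_{1,l}\ge1+\psi(l)-\log a-\sum_{j\ge1}\Delta_j\Phi_l(ja).\tag{2.4}$$
*Moreover, $1-c_{1,l}\sim\sqrt{\log l/l}$ as $l\to\infty$.*

For instance, evaluating (2.3), and (2.4) at $a=1.7$, gives $0.116<c_{1,2}<0.143$.

The last theorem concerns a simulator that merely replays stored data. Let $\gamma$ be Euler's constant, and put
$$K(a)=\log\frac{1-e^{-a}}a,\qquad b_l(a)=\sum_{i=0}^{l-1}\frac{(-a)^i}{i!}K^{(i)}(a).$$

**Theorem 4.** *Let $(A;j)$ hold for all $j$. Let $Y_1,\dots,Y_m$ be drawn uniformly with replacement from a pool of $N$ independent vectors with density $p$, independently of the $X_i$. If $n,m\to\infty$ and $m/N\to a\in(0,\infty)$, then*
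$$\mathsf E\widehat D_{n,m}(k,l)\to-b_l(a).$$
*For $l\le3$ one has $b_l(a)<0$ for all $a>0$. For $l\ge4$ the number $\sup_ab_l(a)$ is positive and nondecreasing in $l$, and it tends to $\gamma$. In every dimension, $c_{d,l}\ge\sup_ab_l(a)$.*

For instance, $c_{d,10}\ge b_{10}(12)>0.1$ for all $d$.

**Remark 2.** We do not determine the exact value of $c_{d,l}$ for $l\ge2$, nor the full set of vectors $w$ with zero defect. We also do not know whether $c_{d,2}$ and $c_{d,3}$ tend to zero as $d\to\infty$.

## 3. Proof of Theorem 1

Write $c=c_d(w)$. The proof has six steps, and it applies equally along any subsequence of the indices $m$.

*Step 1. Reduction.* Let $\rho_l(x)$ be the $l$-th smallest of the distances $\|x-Y_j\|$. Then
$$\mathsf E_{\mathbb Q}\widehat D_{n,m}(k,w)=\mathcal C_m(\mathbb Q)-\mathsf E\widehat H_n(k),\tag{3.1}$$
where
$$\mathcal C_m(\mathbb Q)=\sum_lw_l\Big(\int p(x)\,\mathsf E\log\big(mV_d\rho_l^d(x)\big)\,dx-\psi(l)\Big).$$
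By $(A;k)$, only $\mathcal C_m$ has to be studied.

Let $U_{(l)}$ be the $l$-th order statistic of $m$ independent uniform variables on $[0,1]$. The events $\{V_d\rho_l^d(x)\le v\}$ and $\{U_{(l)}\le\mathbb Q(B_v(x))\}$ have the same binomial probability. By (2.1), $V_d\rho_l^d(x)$ is therefore distributed as $v_{\mathbb Q}(x,U_{(l)})$.

Let the law of $\eta_m$ be the $w$-mixture of the laws of $mU_{(l)}$. Its density tends to $f$ pointwise, hence in $L^1$. Also
$$\mathsf E\log\eta_m-\sum_lw_l\psi(l)=\log m-\psi(m+1)\to0.$$
Consequently
$$\mathcal C_m(\mathbb Q_m)=\mathsf E\int p(x)\log Z_m(x,\eta_m)\,dx+o(1),\qquad Z_m(x,u):=\frac mu\,v_{m\mathbb Q_m}(x,u).\tag{3.2}$$
Since $\int m\mathbb Q_m(B_{tu/m}(x))\,dx=tu$, Markov's inequality gives
$$|\{x:Z_m(x,u)\le t\}|\le t.$$

**Lemma 1.** *Let $Z\ge0$ satisfy $|\{Z\le t\}|\le2t$ for $0<t\le1$. Then $\int(\log^-Z)^2dx\le4$, and for every Borel set $A$ and every $\varepsilon>0$,*
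$$\int_Ap\log^-Z\,dx\le2\int_Ap\log^+(p/\varepsilon)\,dx+8\varepsilon.$$

In particular, the expectations above are well defined in $(-\infty,\infty]$.

*Step 2. Truncation.* Let $\mathbb Q_m\to\mathbb Q$ vaguely, and fix $\delta\in(0,1/2]$. Put $\nu_m(dx)=\mathbb Q_m(dx)+\delta\,dx$ and
$$Z_m^\delta(x,u)=\frac mu\,v_{m\nu_m}(x,u)\le\min\{Z_m(x,u),1/\delta\}.$$
If $Z_m^\delta(x,u)\le t\le1$, then $m\mathbb Q_m(B_{tu/m}(x))\ge u/2$. By Markov's inequality, Lemma 1 applies to $Z_m^\delta(\cdot,u)$.

Hence $\int p|\log Z_m^\delta(x,u)|\,dx$ is bounded uniformly in $m$ and $u$, so $\eta_m$ can be replaced by $\eta$ at a cost $o(1)$. We obtain
$$\mathcal C_m(\mathbb Q_m)\ge\int pg_m\,dx+o(1),\qquad g_m(x):=\mathsf E\log Z_m^\delta(x,\eta).\tag{3.3}$$
The functions $g_m$ are bounded in $L^2$ on every ball. Pass to a subsequence along which $\int pg_m\,dx$ tends to its lower limit and $g_m\to g$ weakly in $L^2$ on every ball.

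*Step 3. A local inequality.* We show that
$$g\ge-\log(q+\delta)-c\quad\text{a.e.}\tag{3.4}$$
Take a half-open cube $C$ with sides parallel to the axes. Let $\widetilde\nu_m$ be the periodic extension of the restriction of $\nu_m$ to $C$, and let $\sigma_m=\nu_m(C)/|C|$. The measure
$$\mu_m(A)=m\widetilde\nu_m\big((m\sigma_m)^{-1/d}A\big)$$
belongs to $\mathcal M_d$. With $\widetilde Z_m(x,u)=(m/u)\,v_{m\widetilde\nu_m}(x,u)$, a change of scale gives
$$\frac1{|C|}\int_C\mathsf E\log\widetilde Z_m(x,\eta)\,dx=-\log\sigma_m-G(\mu_m)\ge-\log\sigma_m-c.$$

Both $\widetilde Z_m$ and $Z_m^\delta$ are at most $1/\delta$, so they coincide whenever $B_{u/(m\delta)}(x)\subset C$. Thus they differ on a subset of $C\times(0,\infty)$ whose measure under $dx\,f(u)\,du$ tends to zero.

Their logarithms are bounded in $L^2$ of this measure. For $\widetilde Z_m$ this follows from Markov's inequality in the form $|\{x\in C:\widetilde Z_m(x,u)\le t\}|\le t\nu_m(C)$. By the Cauchy–Schwarz inequality, we may therefore replace $\widetilde Z_m$ by $Z_m^\delta$ with an error $o(1)$.

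Since $\limsup\mathbb Q_m(C)\le\mathbb Q(\overline C)$, we get
$$\frac1{|C|}\int_Cg\,dx\ge-\log\Big(\frac{\mathbb Q(\overline C)}{|C|}+\delta\Big)-c.$$
Shrinking $C$ to its center and applying the Lebesgue differentiation theorem proves (3.4).

Suppose now that $\mathbb Q_m\to\mathbb Q$ in total variation. For fixed $v$, the function $(m/v)(\mathbb Q_m-\mathbb Q)(B_{v/m}(x))$ tends to zero in $L^1$, while $(m/v)\mathbb Q(B_{v/m}(x))\to q(x)$ a.e. By (2.1), $Z_m^\delta(\cdot,u)\to1/(q+\delta)$ locally in measure for each $u$. The $L^2$ bound then gives $g=-\log(q+\delta)$. In this case (3.4) holds with $0$ in place of $c$.

*Step 4. The lower bound.* Let $A_M=\{x:\|x\|\le M,\ p(x)\le M\}$. Use weak convergence on $A_M$ and Lemma 1 on its complement:
$$\liminf\int pg_m\,dx\ge-\int_{A_M}p\big(\log(q+\delta)+c\big)\,dx-2\int_{A_M^c}p\log^+(p/\varepsilon)\,dx-8\varepsilon.$$
The function $p\log(q+\delta)$ is integrable, because $p\log^+q\le p\log^+p+q$. Let $M\to\infty$ and then $\varepsilon\to0$. By (3.3),
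$$\liminf\mathcal C_m(\mathbb Q_m)\ge-\int p\log(q+\delta)\,dx-c.$$
Monotone convergence as $\delta\downarrow0$, together with (3.1), proves part 1).

*Step 5. A construction.* We use two more lemmas.

**Lemma 2.** *For $\mu\in\mathcal M_d$ there is a constant $C_\mu$ with $v_\mu(x,u)\le C_\mu(1+u)$. The gain is finite, is at most $1$, and equals*
$$G(\mu)=\int_0^\infty\Big(\Phi(v)-\big\langle\Phi\big(\mu(B_v(x))\big)\big\rangle\Big)\frac{dv}v.\tag{3.5}$$
*The supremum in (2.2) may be restricted to measures with bounded densities.*

**Lemma 3.** *Suppose that $\sup_m\int\log(1+\|y\|)\,\mathbb Q_m(dy)<\infty$. Suppose also that $\mathbb Q_m(B_v(x))\ge\theta(x)v$ for all $m$, $x$ and $v\le v_0$, where $v_0>0$ and $\int p\log^-\theta\,dx<\infty$. Then there are a constant $C_0$ and a nonnegative function $M\in L^1(\mathbb P)$ such that*
$$\log Z_m(x,u)\le M(x)+\frac{C_0u}{m-u},\qquad0<u<m.\tag{3.6}$$
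*Moreover, $\limsup\mathcal C_m(\mathbb Q_m)\le\mathsf E\Lambda(\eta)$, where $\Lambda(u)=\limsup_m\int p\log Z_m(x,u)\,dx$.*

If $D(\mathbb P\|\mathbb Q)=\infty$, part 2) follows from part 1) on convolving $\mathbb Q$ with shrinking Gaussian laws. So let $D(\mathbb P\|\mathbb Q)<\infty$. Then $p\log q$ is integrable. Fix $\varepsilon>0$ and choose $\mu\in\mathcal M_d$, with period $L$ and bounded density $h$, such that $G(\mu)>c-\varepsilon$.

Let $\kappa$ be the probability density proportional to $(1+\|x\|)^{-d-1}$. Take $\delta\in(0,1)$ and a half-open cube $S$ centered at the origin. Split $S$ dyadically into cubes $C_j=z_j+[0,b)^d$, and put
$$\sigma_j=(1-\delta)\mathbb Q(C_j)b^{-d},\qquad\delta'=1-(1-\delta)\mathbb Q(S)\ge\delta.$$
Cubes with $\sigma_j=0$ are $\mathbb P$-null and are omitted from the sums below. Let $s_{j,m}$ be the largest integer multiple of $L/b$ not exceeding $(m\sigma_j)^{1/d}$. For large $m$, let $\mathbb Q_m$ have density
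$$q_m(x)=\sum_j\sigma_j\,h\big(s_{j,m}(x-z_j)\big)\,\mathbb I_{C_j}(x)+\delta'\kappa(x).$$
Each cube contains a whole number of periods, so $q_m$ is a probability density. The laws $\mathbb Q_m$ converge weakly to the law $\mathbb Q^*$ with density $\sum_j\sigma_j\mathbb I_{C_j}+\delta'\kappa$. Lemma 3 applies with $v_0=V_d$ and $\theta$ a constant multiple of $(2+\|x\|)^{-d-1}$.

*Step 6. The upper bound.* Fix $u$, and write $s=s_{j,m}$. For $x\in C_j$ put $v=s^{-d}v_\mu(s(x-z_j),u)$, which is $O(1/m)$ uniformly in $x$. If $B_v(x)\subset C_j$, then
$$m\mathbb Q_m(B_v(x))\ge m\sigma_js^{-d}u\ge u,$$
and hence
$$Z_m(x,u)\le\frac m{s^d}\cdot\frac{v_\mu(s(x-z_j),u)}u.$$
The remaining points of $C_j$ lie in a shrinking boundary layer, which contributes at most $o(1)$ by (3.6).

Now $m/s^d\to1/\sigma_j$. The function $\log v_\mu(\cdot,u)$ is bounded and periodic, so its dilates converge weakly-$*$ to its mean. Outside $\overline S$ we have $Z_m(x,u)\to1/(\delta'\kappa(x))$, and (3.6) permits the use of Fatou's lemma. These facts bound $\Lambda(u)$, and Lemma 3 gives
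$$\limsup\mathcal C_m(\mathbb Q_m)\le-\sum_j\mathbb P(C_j)\log\sigma_j-\mathbb P(S)G(\mu)-\int_{S^c}p\log(\delta\kappa)\,dx.\tag{3.7}$$

Let $p_b$ equal $\mathbb P(C_j)b^{-d}$ on $C_j$. The log-sum inequality yields
$$-\sum_j\mathbb P(C_j)\log\sigma_j\le\int_Sp\log\frac pq\,dx-\int_Sp_b\log p_b\,dx-\log(1-\delta).$$
As $b\to0$, $p_b\to p$ a.e. on $S$. By Fatou's lemma, $\liminf\int_Sp_b\log p_b\,dx\ge\int_Sp\log p\,dx$.

Choose $\delta$ small, then $S$ large, then $b$ small. The right side of (3.7) is then at most $-\int p\log q\,dx-c+2\varepsilon$, and $\mathbb Q^*$ is within $\varepsilon$ of $\mathbb Q$ in the bounded Lipschitz metric. A diagonal choice with $\varepsilon\to0$ gives the upper bound in part 2). Part 1) supplies the matching lower bound. $\square$

*Proof of Corollary 1.* Part 2) with $\mathbb Q=\mathbb P$ shows that the upper limit is at most $-c$. By (3.1), the minimization involves only $\mathcal C_m$. Every sequence of almost minimizers has a vaguely convergent subsequence, so part 1) shows that the lower limit is at least $-c$.

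If a sequence attains $-c$, then each of its vague limit points satisfies $D(\mathbb P\|\mathbb Q)=0$ and so equals $\mathbb P$. If one of its subsequences converges in total variation, part 1) gives $-c\ge0$. $\square$

## 4. Proof of Theorem 2

*Step 1. Nonincreasing weights.* With $f_0=0$ and $w_{r+1}=0$, we have $f_l'=f_{l-1}-f_l$. Therefore
$$\Phi''=\sum_l(w_l-w_{l+1})f_l.\tag{4.1}$$
If the weights are nonincreasing, $\Phi$ is convex. Since $\langle\mu(B_v(x))\rangle=v$, Jensen's inequality and (3.5) give $G(\mu)\le0$. This proves part 1).

For $l\ge2$ the function $\Phi_l$ is first concave and then convex, and $\int_0^\infty\Phi_l''\,dv=0$. Fluctuations of the mass thus help in small balls and hurt in large ones. We must compare the two effects.

*Step 2. The second variation.* For $0<\varepsilon\le1/2$ and $\xi>0$, let $\mu_{\varepsilon,\xi}\in\mathcal M_d$ have density $1+\varepsilon\cos(\xi x_1)$. Put $r_v=(v/V_d)^{1/d}$. The formula for the Fourier transform of a ball gives
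$$\mu_{\varepsilon,\xi}(B_v(x))=v\big(1+\varepsilon\beta(\xi r_v)\cos(\xi x_1)\big),\qquad\beta(t)=\Gamma(1+d/2)(2/t)^{d/2}J_{d/2}(t).$$
Here $J_{d/2}$ is the Bessel function, and $|\beta|\le1$.

Expand $\Phi$ about $v$ in (3.5). The linear term has average zero. Since $|\Phi'''(u)|\le Ce^{-u/2}$, the remainder after the quadratic term is at most $C\varepsilon^3v^3e^{-v/4}$. Hence, uniformly in $\xi$,
$$G(\mu_{\varepsilon,\xi})=-\frac{\varepsilon^2}4I(\xi)+O(\varepsilon^3),\qquad I(\xi)=\int_0^\infty v\,\Phi''(v)\,\beta^2(\xi r_v)\,dv.\tag{4.2}$$
It suffices to prove that $I(\xi)<0$ for all large $\xi$.

*Step 3. High frequencies.* By the classical asymptotics of Bessel functions, $t^{d+1}\beta^2(t)$ is bounded, and for some $A_d>0$,
$$t^{d+1}\beta^2(t)=A_d\cos^2\big(t-(d+1)\pi/4\big)+o(1),\qquad t\to\infty.$$
Suppose first that $d\ge2$, or that $d=1$ and $w_1=w_2=0$. Then $v^{-1/d}\Phi''(v)$ is integrable. Dominated convergence and the Riemann–Lebesgue lemma give
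$$\xi^{d+1}I(\xi)\to\tfrac12A_dV_d^{1+1/d}\int_0^\infty v^{-1/d}\Phi''(v)\,dv.$$
Integrating the terms with $l\ge2$ by parts, we find
$$\int_0^\infty v^{-1/d}\Phi''(v)\,dv=\Big(w_1-\frac{w_2}d\Big)\Gamma\Big(1-\frac1d\Big)-\frac1d\sum_{l\ge3}w_l\frac{\Gamma(l-1-1/d)}{(l-1)!},$$
where the first term is absent if $d=1$. Under either assumption of part 2), this is negative.

The remaining case is $d=1$ with $w_2>w_1$. Here $\beta(t)=\sin t/t$, so
$$\xi^2I(\xi)=4\int_0^\infty\Phi''(v)\sin^2(\xi v/2)\frac{dv}v=2\Phi''(0)\log\xi+O(1).$$
By (4.1), $\Phi''(0)=w_1-w_2<0$. $\square$

*Proof of Corollary 2.* Choose $\xi_0$ such that $I<0$ on $[\xi_0,\infty)$, and take $\xi=\xi_0(\sup p)^{1/d}$. Let $\varepsilon\le1/2$ and $\mu=\mu_{\varepsilon,\xi}$. The normalizing constant of $q_m$ tends to $1$, and $p/3\le q_m\le3p$. So Lemma 3 applies with $\theta=m_p(\cdot,R)/3$.

At a Lebesgue point $x$ of $p$ with $p(x)>0$ we have, locally uniformly in $v$,
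$$m\mathbb Q_m(B_{v/m}(x))=p(x)\,\mu\big(B_v(m^{1/d}x)\big)+o(1).$$
Fix $u$ and put $\chi(s,y)=\log\big(v_\mu(y,su)/(su)\big)$. The function $v\mapsto\mu(B_v(y))$ has slope in $[1/2,3/2]$. Inverting it gives
$$\log Z_m(x,u)-\chi\big(1/p(x),m^{1/d}x\big)\to-\log p(x).$$
The function $\chi$ is bounded, periodic in $y$, and continuous in $s$ uniformly in $y$. Approximating $1/p$ by simple functions, and using Fatou's lemma with (3.6), we obtain
$$\Lambda(u)\le H+\int p(x)\big\langle\chi(1/p(x),\cdot)\big\rangle\,dx.$$
Integrate in $u$ against $f$ and rescale. Lemma 3 and (4.2) give
$$\limsup\mathcal C_m(\mathbb Q_m)-H\le-\int p\,G\big(\mu_{\varepsilon,\xi p^{-1/d}}\big)\,dx=\frac{\varepsilon^2}4\int p\,I(\xi p^{-1/d})\,dx+O(\varepsilon^3).$$
The last integral is negative by the choice of $\xi$. $\square$

## 5. Proof of Theorem 3

*Step 1. Monotonicity.* Let $\eta^{(l)}$ have density $f_l$. If $B$ has the $\mathrm{Beta}(l-1,1)$ law and is independent of $\eta^{(l)}$, then
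$$\eta^{(l-1)}\stackrel{law}=B\,\eta^{(l)}.\tag{5.1}$$
For $\mu\in\mathcal M_d$ and $s>0$, the measure $\mu^{s}(A)=s^{-1}\mu(s^{1/d}A)$ lies in $\mathcal M_d$ and satisfies $v_{\mu^s}(x,u)=s^{-1}v_\mu(s^{1/d}x,su)$. Hence
$$G_{l-1}(\mu)=\mathsf E\,G_l(\mu^B)\le c_{d,l}.$$

*Step 2. The upper bound.* The function $F_l$ vanishes at $0$, is strictly convex on $[0,l-1]$, and is concave afterwards. Thus $a_l\ge l-1$ and $F_l'(a_l)=F_l(a_l)/a_l$.

The function equal to $vF_l(a_l)/a_l$ for $v\le a_l$, and to $F_l(v)$ for $v\ge a_l$, is therefore a concave majorant of $F_l$. Applying Jensen's inequality to it in (3.5) gives
$$G_l(\mu)\le\int_0^{a_l}\Big(\frac{vF_l(a_l)}{a_l}-F_l(v)\Big)\frac{dv}v.$$
This proves (2.3).

*Step 3. A lattice on the line.* Let $\mu$ put mass $a$ at each point of $a\mathbb Z$, and let $J=\lceil u/a\rceil$. When $x$ is uniform over a period, $v_\mu(x,u)$ is uniform on $[(J-1)a,Ja]$. Consequently
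$$\langle\log v_\mu(x,u)\rangle=\log a-1+\sum_{j<J}\Delta_j.$$
Since $\mathsf E\log\eta^{(l)}=\psi(l)$ and $\mathsf P(\lceil\eta^{(l)}/a\rceil>j)=\Phi_l(ja)$, we obtain (2.4).

*Step 4. Large ranks.* Put $\tau_l=\sqrt{\log l/l}$. For fixed $t>0$, Stirling's formula gives
$$\Phi_l\big(l(1+t\tau_l)\big)=l^{-t^2/2+o(1)}.\tag{5.2}$$
Chernoff's bound $\Phi_l(jl)\le e^{-l(j-1-\log j)}$ shows that $\sum_{j\ge2}\Phi_l(jl)$ is exponentially small. Also $\Delta_j\le2$ and $0<\log l-\psi(l)<1/l$. Taking $a=l(1+t\tau_l)$ with $t>1$ in (2.4), we get $1-c_{1,l}\le(t+o(1))\tau_l$.

In the other direction, (2.3) says that
$$1-c_{1,l}\ge\Phi_l(a_l)+\mathsf E\log^+\big(a_l/\eta^{(l)}\big).$$
Let $0<t<1$. If $a_l\le l(1+t\tau_l)$, the first term exceeds $\tau_l$ for large $l$, by (5.2). Otherwise the second term is at least $\log a_l-\psi(l)\ge(t+o(1))\tau_l$. Letting $t\to1$ in both bounds completes the proof. $\square$

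## 6. Proof of Theorem 4

*Step 1. The limit.* Let $\varrho_j$ be the distance from $X_1$ to its $j$-th nearest point of the pool. By $(A;j)$,
$$e_{N,j}:=\mathsf E\log(NV_d\varrho_j^d)=\mathsf E\widehat H_{N+1}(j)+\psi(j)\to H+\psi(j),\qquad N\to\infty.$$

We claim that $|e_{N,j}|\le Cj$ for all $j\le N$. By Step 1 of Section 3 and Lemma 1, the numbers $\mathsf E\log^-(NV_d\varrho_1^d)$ are bounded in $N$. This bounds $e_{N,j}\ge e_{N,1}$ from below.

The corresponding positive parts are finite by the logarithmic moment condition. Since $e_{N,1}$ converges, they are bounded by a constant $C_1$. Now form $j$ disjoint groups of $\lfloor N/j\rfloor$ pool points. The distance $\varrho_j$ is at most the largest of the $j$ distances from $X_1$ to these groups. Thus $e_{N,j}\le\log(2j)+jC_1$, which proves the claim.

Rank the pool by distance from $X_1$. The ranks of $Y_1,\dots,Y_m$ are independent and uniform on $\{1,\dots,N\}$, and they are independent of $X_1$ and the pool. Hence $V_{m,l}(1)=\varrho_J$, where $J$ is independent of $(\varrho_j)$ and is distributed as $\lceil NU_{(l)}\rceil$.

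The variables $J$ have bounded second moments and converge in law to $\lceil\eta^{(l)}/a\rceil$. By the claim we may pass to the limit in $\mathsf E\,e_{N,J}$, and we obtain
$$-\lim\mathsf E\widehat D_{n,m}(k,l)=\psi(l)-\log a-\mathsf E\,\psi\big(\lceil\eta^{(l)}/a\rceil\big)=\psi(l)+\gamma-\log a-\sum_{j\ge1}\frac{\Phi_l(ja)}j.\tag{6.1}$$

The operator $\sum_{i<l}\frac{(-a)^i}{i!}\frac{d^i}{da^i}$ maps $e^{-ja}$ to $\Phi_l(ja)$, and it maps $-\log a$ to $\psi(l)+\gamma-\log a$. Since $K(a)=-\log a-\sum_{j\ge1}e^{-ja}/j$, the expression (6.1) equals $b_l(a)$.

Given the pool, the $Y_j$ are independent and identically distributed. Corollary 1 therefore yields $b_l(a)\le c_{d,l}$.

*Step 2. Ranks up to three.* The function $K$ is analytic at $0$, with
$$K(a)=-\frac a2+\frac{a^2}{24}-\frac{a^4}{2880}+\dots$$
Hence $b_l(0+)=0$. Differentiating the sum that defines $b_l$ gives
$$b_l'(a)=\frac{(-a)^{l-1}}{(l-1)!}K^{(l)}(a).\tag{6.2}$$
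With $t=a/2$,
$$K'(a)=\frac1{e^a-1}-\frac1a<0,\qquad4K''(a)=\frac1{t^2}-\frac1{\sinh^2t}>0,\qquad4K'''(a)=\frac{\cosh t}{\sinh^3t}-\frac1{t^3}<0.$$
The last sign is Lazarević's inequality, $(\sinh t/t)^3>\cosh t$ for $t>0$; see [12]. So $b_1$, $b_2$ and $b_3$ are negative on $(0,\infty)$.

*Step 3. Higher ranks.* Since $K^{(4)}(0)=-1/120$, formula (6.2) shows that $b_4(a)>0$ for small $a$. By (6.1),
$$b_l(a)=\mathsf E\,\zeta(\eta^{(l)}/a),\qquad\zeta(s):=\log s-\psi(\lceil s\rceil).$$
Together with (5.1), this gives $b_{l-1}(a)=\mathsf E\,b_l(a/B)$. Hence $\sup_ab_l(a)$ is nondecreasing in $l$.

The sequence $\log j-\psi(j)$ decreases from $\gamma$, so $\zeta\le\gamma$ and $b_l\le\gamma$. Finally, (6.1) and the bounds in Step 4 of Section 5 give $b_l\big(l(1+\tau_l)\big)\to\gamma$. $\square$

## Appendix. Proofs of auxiliary results

*Proof of Lemma 1.* Integration of distribution functions gives
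$$\int(\log^-Z)^2dx\le\int_0^\infty4se^{-s}\,ds=4,\qquad\int_{\{Z<1\}}Z^{-1/2}dx\le2+\int_1^\infty2s^{-2}\,ds=4.$$
Where $Z<1$ and $p>0$, the inequality $\log s\le s$ gives
$$\tfrac12\log^-Z\le\log^+(p/\varepsilon)+\varepsilon Z^{-1/2}/p.$$
Multiply by $2p$ and integrate over $A\cap\{Z<1\}$. $\square$

*Proof of Lemma 2.* Every half-open cube with axis-parallel sides of length $L\lceil u^{1/d}/L\rceil$ has mass at least $u$. This gives $v_\mu(x,u)\le C_\mu(1+u)$.

By Fubini's theorem, $\langle\mu(B_v(x))\rangle=v$. By (2.1) and Markov's inequality, the set $\{v_\mu(\cdot,u)\le tu\}$ occupies at most a fraction $t$ of a period. Hence $\langle\log^+(u/v_\mu(x,u))\rangle\le1$. So the integrand in (2.2) is absolutely integrable, and $G(\mu)\le1$.

Formula (3.5) follows from
$$\log\frac ab=\int_0^\infty\big(\mathbb I\{a>v\}-\mathbb I\{b>v\}\big)\frac{dv}v$$
and the identity $\mathsf P(v_\mu(x,\eta)>v)=\Phi(\mu(B_v(x)))$.

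Let $\mu_t$ be the convolution of $\mu$ with the uniform law on the centered ball of radius $t$. It belongs to $\mathcal M_d$ and has a bounded density. The radius needed to collect mass $u$ around $x$ is larger for $\mu_t$ than for $\mu$ by at most $t$. By monotone convergence, $\liminf_{t\downarrow0}G(\mu_t)\ge G(\mu)$. $\square$

*Proof of Lemma 3.* Put $t=u/m$, so that $Z_m(x,u)=v_{\mathbb Q_m}(x,t)/t$. We may assume $\theta(x)>0$. If $t\le\theta(x)v_0$, then $Z_m(x,u)\le1/\theta(x)$.

Otherwise $1/t<1/(\theta(x)v_0)$. Let $A$ bound the logarithmic moments of the $\mathbb Q_m$, and define $\rho$ by $\log(1+\rho)=A/(1-t)$. By Markov's inequality, the ball with center $x$ and radius $\|x\|+\rho$ has $\mathbb Q_m$-mass at least $t$. Therefore
$$\log Z_m(x,u)\le\log\frac{V_d}{v_0}+\log^-\theta(x)+d\log(1+\|x\|)+dA+\frac{dA\,t}{1-t}.$$
The two cases together give (3.6).

Next, $\mathsf E[\eta_m/(m-\eta_m)]=\sum_lw_l\,l/(m-l)\to0$. By (3.6), the function
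$$\int pM\,dx+\frac{C_0u}{m-u}-\int p\log Z_m(x,u)\,dx$$
is nonnegative for $0<u<m$. Multiply it by the density of $\eta_m$, which converges pointwise to $f$, and apply Fatou's lemma in $u$. In view of (3.2), this gives $\limsup\mathcal C_m(\mathbb Q_m)\le\mathsf E\Lambda(\eta)$. $\square$
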